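\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate,amssymb,amsmath,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title[Moderate deviations of modularity]
{An elementary proof of Cram\'er's moderate deviations for modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularity measures how well a partition of a network reflects its
community structure. Miao and Yin stated a Cram\'er-type moderate deviation
theorem for modularity when the vertex labels are independent and
identically distributed and the maximum degree, suitably normalized, tends
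to zero. We give a short self-contained proof of this theorem in its whole
range, with a smaller error bound and with absolute constants. After a small
Laplace noise is added, the density satisfies the Gaussian differential
equation up to a factor close to one in that range, and we integrate this
equation. No martingale, change of measure, characteristic function or
concentration inequality is needed.
\end{abstract}

\keywords{Modularity; Cram\'er's moderate deviations; Network; Stein kernel.}
\subjclass[2020]{05C82, 60F10, 60F05}
\maketitle

\section{Introduction}

The vertices of a real network often fall into communities, which are joined
more densely inside than to one another (see Fortunato \cite{Fortunato}).
A proposed division into communities is commonly scored by its modularity
(see Newman \cite{Newman}). To decide whether a score is significant, Li and
Qi \cite{L-Q} compared it with the score of a random labeling. The
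$p$-values of this test are tail probabilities, so their approximation should
have a small relative error. We first describe the model.

Let $G$ be a simple graph on $\{1,\ldots,n\}$ with $m\ge1$ edges, adjacency
matrix $(A_{ij})$ and degrees $k_i=\sum_jA_{ij}$. Under \emph{free labeling},
the vertices receive independent colors $c_1,\ldots,c_n$ with
$\pp(c_i=k)=p_k$ for $1\le k\le K$. Both $K$ and $(p_k)$ may depend on $n$.
The modularity of the resulting partition is
\begin{equation}\label{Q}
Q_n=\frac1{2m}\sum_{i,j}B_{ij}\delta_{c_i,c_j},
\qquad B_{ij}=A_{ij}-\frac{k_ik_j}{2m},
\end{equation}
where $\delta_{c_i,c_j}$ is the Kronecker symbol. We write
$$
\mu_n=\ee Q_n,\qquad \sigma_n^2=\operatorname{Var}(Q_n),\qquad
p_{(l)}=\sum_{k=1}^Kp_k^l,
$$
and $\Phi$, $\varphi$ for the standard normal distribution function and
density. Under conditions on the degrees, Li and Qi \cite{L-Q} showed that
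$(Q_n-\mu_n)/\sigma_n$ is asymptotically normal. Miao and Yin considered the
Berry--Esseen bound in \cite{M-Y-BE} and Cram\'er's moderate deviations in
\cite{M-Y}.

Relative error bounds for normal tails originate with Cram\'er \cite{Cramer},
who treated independent sums by an exponential change of measure. Saulis and
Statulevi\v{c}ius \cite{S-S} used cumulants, in particular for polynomial
forms. Rai\v{c} \cite{Raic} and Chen et al.\ \cite{C-F-S} used Stein's method,
which Liu et al.\ \cite{L-L-L} and Cai et al.\ \cite{C-Z-Z} recently combined
with a change of measure to study locally dependent sums. Fang and Koike
\cite{F-K} used $p$-Wasserstein bounds, with quadratic forms in independent
real variables among the applications. Fan and Shao \cite{F-S} treated
martingales. The argument of \cite{M-Y} approximates $Q_n$ by a martingale,
controls the quadratic characteristic and two remainders by exponential
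inequalities, and then invokes the theorem of \cite{F-S}.

Our purpose is to prove the main theorem of \cite{M-Y} directly, without
quoting any limit theorem. The proof consists of two lemmas. The first shows
that the degenerate part $W$ of the normalized modularity satisfies
$\ee[Wf(W)]\approx\ee f'(W)$ with a small \emph{relative} error, provided that
$\ln f'$ does not vary too fast. The Laplace distribution function is such an
$f$. Hence the density $g$ of $W$ plus Laplace noise satisfies
$\int_y^\infty vg(v)\,dv\approx g(y)$ on a long interval, and the second lemma
integrates this relation.

Several ingredients are known. The decomposition of $Q_n$ is the one used in
\cite{L-Q,M-Y}. Deleting the summands that depend on a given variable is
standard in Stein's method (see Barbour et al.\ \cite{B-K-R}), and smoothing
by independent noise is classical. The ratio $\int_y^\infty vg(v)\,dv/g(y)$ is
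the Stein kernel. Recovering a density from it goes back to Stein
\cite{Stein}, and Nourdin and Viens \cite{N-V} derived Gaussian density bounds
in this way. What we add is the relative form of the identity and its pairing
with Laplace noise, which makes that method available for the discrete
variable $Q_n$.

Section 2 contains the results, Section 3 the two lemmas, and Section 4 their
application to modularity. The letter $M$ stands for an absolute positive
constant that may change from line to line, and $O(a)$ for a quantity,
possibly random, of absolute value at most $Ma$.

\section{Main results}

Put
$$
\Delta=\max_{1\le i\le n}k_i,\qquad s=p_{(2)}+p_{(2)}^2-2p_{(3)}.
$$
We always assume that $s>0$, so that the parameters of \cite{M-Y} are defined:
$$
\delta_n=\sqrt{\frac sm},\qquad
\varepsilon_n=\frac{2\Delta}{\sqrt{ms}},\qquad
\eta_n=\left(\frac{64e\Delta}{s\sqrt m}\right)^{1/2},\qquad
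\gamma_n=\frac{4e\Delta}{\sqrt{ms}}.
$$

\begin{thm}\label{thm1}
There is an absolute constant $a_0>0$ such that, under free labeling, for all
$x\ge0$ with $(1+x)\sqrt{\varepsilon_n}\le a_0$,
\begin{equation}\label{main}
\left|\ln\frac{\pp\left(\frac{Q_n-\mu_n}{\delta_n}>x\right)}{1-\Phi(x)}\right|
\le M(1+x^2)\sqrt{\varepsilon_n}.
\end{equation}
The bound also holds with $\mu_n-Q_n$ in place of $Q_n-\mu_n$.
\end{thm}

Since $\sqrt{\varepsilon_n}\le\eta_n$, this contains
\cite[Theorem 2.1]{M-Y}, which is the next statement. As usual,
$x=o(\eta_n^{-1})$ means that $x=x_n$ satisfies $x_n\eta_n\to0$, and the
conclusion concerns all sufficiently large $n$.

\begin{cor}\label{cor1}
Suppose that $\varepsilon_n\to0$, $\eta_n\le1/2$ and
$\varepsilon_n\le1/(8e)$. Then for $0\le x=o(\eta_n^{-1})$,
\begin{align*}
\left|\ln\frac{\pp\left(\frac{Q_n-\mu_n}{\delta_n}>x\right)}{1-\Phi(x)}\right|
&\le M\Big(x^3(\varepsilon_n+\eta_n)+x^2\gamma_n|\ln\gamma_n|\\
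&\qquad+(1+x)\big(\varepsilon_n|\ln\varepsilon_n|+\eta_n|\ln\eta_n|
+\gamma_n|\ln\gamma_n|\big)\Big)\\
&\le M\Big(x^3\eta_n+x^2\eta_n^2|\ln\eta_n|+(1+x)\eta_n|\ln\eta_n|\Big),
\end{align*}
and likewise with $\mu_n-Q_n$ in place of $Q_n-\mu_n$.
\end{cor}

\begin{rem}
In the arXiv version of \cite{M-Y}, the last step of (4.18) uses the inequality
$$
(1+x)\exp\{x^2/2-|\ln\gamma_n|x\}\le M\exp\{x^3\varepsilon_n\}.
$$
For fixed $(p_k)$ this fails at $x=\varepsilon_n^{-1/3}=o(\eta_n^{-1})$, where
the right side is constant and the left side tends to infinity. The step
serves to discard the remainders of the martingale approximation. We do not
need it, because we keep the off-diagonal terms $k_ik_j/(2m)$ in the main
part, and our only remainder is bounded deterministically.
\end{rem}

The exact standard deviation can be used as well.

\begin{thm}\label{thm2}
Theorem \ref{thm1} remains true, in the range $x\ge0$,
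$(1+x)\sqrt{\varepsilon_n}\le a_0$ with a possibly smaller absolute constant
$a_0$, when $\delta_n$ is replaced by $\sigma_n$.
\end{thm}

\begin{cor}\label{cor2}
Let $S$ be either $(Q_n-\mu_n)/\delta_n$ or, provided that $\sigma_n>0$,
$(Q_n-\mu_n)/\sigma_n$. Then
$$
\sup_{x\in\rr}|\pp(S\le x)-\Phi(x)|\le M\sqrt{\varepsilon_n}.
$$
If $\varepsilon_n\to0$, then $\pp(\pm S>x)/(1-\Phi(x))\to1$ for
$0\le x=o(\varepsilon_n^{-1/4})$.
\end{cor}

\begin{rem}
In \cite[Corollary 2.1]{M-Y} the tail ratio is asserted to tend to one for all
$x=o(\eta_n^{-1})$, but the error bound given there tends to zero only for
$x=o(\eta_n^{-1/3})$. Corollary \ref{cor2} enlarges the latter range. We do
not assert convergence in the former range, and we do not claim that the rate
in \eqref{main} is optimal.
\end{rem}

\section{Some important lemmas}

Let $X_1,\ldots,X_n$ be independent random variables. For $i\ne j$, let
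$\xi_{ij}=\xi_{ji}$ be a real function of $(X_i,X_j)$, and set
$$
W=\sum_{i<j}\xi_{ij}.
$$
Throughout this section, $\lambda>0$ is smaller than a suitable absolute
constant, and we assume the following conditions:
\begin{enumerate}[{\rm(i)}]
\item $\ee(\xi_{ij}|X_i)=\ee(\xi_{ij}|X_j)=0$ for all $i\ne j$;
\item $\sum_{j:j\ne i}|\xi_{ij}|\le\lambda^2$ for all $i$;
\item $\big|\sum_{i<j}\ee\xi_{ij}^2-1\big|\le\lambda$.
\end{enumerate}
In particular, $W$ is bounded and centered.

\begin{lem}\label{lem1}
Let $f$ be continuously differentiable, with
$0<f'(w+u)\le e^{|u|/\lambda}f'(w)$ for all $w,u\in\rr$. Then
$$
\ee[Wf(W)]=(1+O(\lambda))\,\ee f'(W).
$$
\end{lem}

\begin{proof}
For $|u|\le\lambda$ we have $f'(w+u)=(1+O(|u|/\lambda))f'(w)$. Hence, for
$|a|,|b|\le\lambda^2$,
\begin{equation}\label{d1}
f(w)-f(w-a)=a\int_0^1f'(w-ta)\,dt=(1+O(\lambda))\,af'(w)
\end{equation}
and
\begin{equation}\label{d2}
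\begin{split}
&f(w)-f(w-a)-f(w-b)+f(w-a-b)\\
&\qquad=a\int_0^1\big(f'(w-ta)-f'(w-ta-b)\big)\,dt=O(|ab|/\lambda)f'(w).
\end{split}
\end{equation}

Put $D_i=\sum_{j:j\ne i}\xi_{ij}$, so that $|D_i|\le\lambda^2$ and
$\sum_iD_i=2W$. As $W-D_i$ does not involve $X_i$, condition (i) gives
\begin{equation}\label{zero}
\ee[\xi_{ij}f(W-D_i)]=0,\qquad j\ne i.
\end{equation}
From \eqref{zero} and \eqref{d1},
\begin{equation}\label{energy}
\begin{split}
2\ee[Wf(W)]&=\sum_i\ee\big[D_i\big(f(W)-f(W-D_i)\big)\big]\\
&=(1+O(\lambda))\,\ee\Big[f'(W)\sum_iD_i^2\Big].
\end{split}
\end{equation}

Now we delete two variables instead of one. For $i<j$, let
\begin{align*}
R_{ij}&=W-D_i-D_j+\xi_{ij},\\
H_{ij}&=f(W)-f(W-D_i)-f(W-D_j)+f(W-D_i-D_j).
\end{align*}
The sum $R_{ij}$ involves neither $X_i$ nor $X_j$. It is therefore independent
of $\xi_{ij}$, and $\ee[\xi_{ij}f(R_{ij})]=0$. Together with \eqref{zero},
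this gives the identity
\begin{equation}\label{pair}
\ee[\xi_{ij}f(W)]
=\ee\big[\xi_{ij}\big(f(R_{ij})-f(R_{ij}-\xi_{ij})\big)\big]
+\ee[\xi_{ij}H_{ij}].
\end{equation}
By \eqref{d1}, independence and $|R_{ij}-W|\le2\lambda^2$, the first term on
the right is
$$
(1+O(\lambda))\,\ee\xi_{ij}^2\;\ee f'(R_{ij})
=(1+O(\lambda))\,\ee\xi_{ij}^2\;\ee f'(W).
$$
For the second term, \eqref{d2} and (ii) give
$$
\sum_{i<j}|\xi_{ij}H_{ij}|
\le\frac M\lambda f'(W)\sum_{i<j}|\xi_{ij}|(D_i^2+D_j^2)
\le M\lambda f'(W)\sum_iD_i^2,
$$
and by \eqref{energy} the right side has expectation at most
$M\lambda\,\ee[Wf(W)]$. Summing \eqref{pair} over $i<j$ and using (iii), we
obtain
$$
\ee[Wf(W)]=(1+O(\lambda))\,\ee f'(W)+O(\lambda)\,\ee[Wf(W)].
$$
Moving the last term to the left proves the lemma.
\end{proof}

\begin{lem}\label{lem2}
There is an absolute constant $\lambda_0>0$ such that, for every random
variable $S$ with $|S-W|\le\lambda$ and every $x\ge0$ with
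$(1+x)\lambda\le\lambda_0$,
$$
\left|\ln\frac{\pp(S>x)}{1-\Phi(x)}\right|\le M\lambda(1+x^2).
$$
\end{lem}

\begin{proof}
Let $\zeta$ be independent of $W$, with density
$\rho(u)=e^{-|u|/\lambda}/(2\lambda)$ and distribution function $F$. Then
$Y=W+\zeta$ has the positive continuous density $g(y)=\ee\rho(W-y)$, and
$\pp(Y>y|W)=F(W-y)$. Define
$$
r(y)=\ee[Y\ind_{\{Y>y\}}],\qquad\text{so that}\qquad r'(y)=-yg(y).
$$
Put $L=1/(4\lambda)$. We take $\lambda_0\le1/4$, so that $x\le L$.

\smallskip
\emph{Step 1: $g$ is close to $r$ on $[0,L]$.}
Lemma \ref{lem1} with $f(w)=F(w-y)$ says that
$\ee[W\ind_{\{Y>y\}}]=(1+O(\lambda))g(y)$. For the noise, direct integration
gives
$$
\ee[\zeta\ind_{\{\zeta>u\}}]=\tfrac12(\lambda+|u|)e^{-|u|/\lambda}
=2\lambda^2(\rho*\rho)(u),\qquad u\in\rr.
$$
We use this with $u=y-W$, conditionally on $W$, and add the two parts:
\begin{equation}\label{rg}
r(y)=(1+O(\lambda))g(y)+2\lambda^2(\rho*g)(y),\qquad y\in\rr.
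\end{equation}
The last term is nonnegative, so $0<g\le2r$ on $\rr$. Hence, for $y\ge0$ and
$v\in\rr$,
\begin{equation}\label{ode}
\ln\frac{r(v)}{r(y)}=\int_v^yt\,\frac{g(t)}{r(t)}\,dt\le2y|v-y|.
\end{equation}
Indeed, the integral is nonpositive if $v\ge y$, and the integrand is at most
$2y$ if $v<y$. For $0\le y\le L$ it follows that
$$
(\rho*g)(y)\le2\int_\rr\rho(u)r(y-u)\,du
\le2r(y)\int_\rr\rho(u)e^{|u|/(2\lambda)}\,du=4r(y).
$$
Thus \eqref{rg} becomes
\begin{equation}\label{kernel}
g(y)=(1+O(\lambda))\,r(y),\qquad0\le y\le L.
\end{equation}

\smallskip
\emph{Step 2: integration.}
For $x\le y\le L$, write $q=(y^2-x^2)/2$. By \eqref{kernel} and the equality
in \eqref{ode},
\begin{equation}\label{solve}
r(y)=r(x)\,e^{-(1+O(\lambda))q},
\end{equation}
and so
$$
\frac{g(y)}{r(x)}=(1+O(\lambda))\,e^{-(1+O(\lambda))q}
=e^{-q}+O(\lambda e^{-q/2}).
$$
Since $q\ge(y-x)^2/2$, the error term has integral $O(\lambda)$ over $[x,L]$.
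Beyond $L$, we insert the factor $y/L\ge1$ and get
$$
\int_L^\infty\frac{g(y)}{r(x)}\,dy\le\frac{r(L)}{Lr(x)}\le4\lambda,
\qquad\int_L^\infty e^{-(y^2-x^2)/2}\,dy\le\frac1L=4\lambda.
$$
Consequently,
\begin{equation}\label{tail}
\pp(Y>x)=r(x)\big(\Psi(x)+O(\lambda)\big),
\end{equation}
where
$$
\Psi(x)=\int_x^\infty e^{-(y^2-x^2)/2}\,dy
=\frac{1-\Phi(x)}{\varphi(x)}\ge\frac1{e(1+x)}.
$$
The last inequality holds because the integrand is at least $1/e$ for
$0\le y-x\le1/(1+x)$.

To find $r(0)$, note that the variables $-\xi_{ij}$ also satisfy (i)--(iii),
and that $r(0)=\ee|Y|/2$ is the same for $Y$ and $-Y$ because $\ee Y=0$.
Adding \eqref{tail} at $x=0$ for $Y$ and for $-Y$ gives
$1=r(0)(\sqrt{2\pi}+O(\lambda))$. Now \eqref{solve}, applied between $0$ and
$x$, yields
\begin{equation}\label{rphi}
r(x)=\varphi(x)\,e^{O(\lambda(1+x^2))}.
\end{equation}

\smallskip
\emph{Step 3: removal of the noise.}
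We have
$$
\big|\ind_{\{S>x\}}-F(W-x)\big|\le e^{1-|W-x|/\lambda}=2e\lambda\,\rho(W-x).
$$
This is trivial if $|W-x|\le\lambda$. Otherwise $S-x$ and $W-x$ have the same
sign, and the left side equals $\frac12e^{-|W-x|/\lambda}$. Taking
expectations, we get
$$
|\pp(S>x)-\pp(Y>x)|\le2e\lambda g(x)\le4e\lambda r(x).
$$
So \eqref{tail} also holds with $\pp(S>x)$ on the left. By \eqref{rphi},
$$
\frac{\pp(S>x)}{1-\Phi(x)}
=\frac{r(x)}{\varphi(x)}\left(1+\frac{O(\lambda)}{\Psi(x)}\right)
=e^{O(\lambda(1+x^2))}\big(1+O(\lambda(1+x))\big).
$$
If $\lambda_0$ is small enough, the last factor lies in $[1/2,3/2]$, and the
lemma follows by taking logarithms.
\end{proof}

\section{Proofs of main results}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
For all $i,j$, let $\bar h(c_i,c_j)=\delta_{c_i,c_j}-p_{c_i}-p_{c_j}+p_{(2)}$,
and note that $|\bar h|\le2$. We apply Lemma \ref{lem2} with $X_i=c_i$ and
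$$
\xi_{ij}=\frac{B_{ij}\bar h(c_i,c_j)}{\sqrt{ms}},\qquad
S=\frac{Q_n-\mu_n}{\delta_n},\qquad\lambda=2\sqrt{\varepsilon_n}.
$$
By taking $a_0$ small, we ensure that $\lambda$ is small and that
$(1+x)\lambda\le\lambda_0$.

Condition (i) holds because $\ee(\delta_{c_i,c_j}|c_i)=p_{c_i}$ for $i\ne j$
and $\ee p_{c_j}=p_{(2)}$. Since $\sum_j|B_{ij}|\le2k_i$, condition (ii)
follows from
\begin{equation}\label{row}
\sum_{j:j\ne i}|\xi_{ij}|\le\frac{4\Delta}{\sqrt{ms}}=2\varepsilon_n.
\end{equation}

The variable $\delta_{c_1,c_2}-p_{(2)}$ is the sum of the three orthogonal
variables $\bar h(c_1,c_2)$, $p_{c_1}-p_{(2)}$ and $p_{c_2}-p_{(2)}$. Hence
$$
\ee\bar h(c_1,c_2)^2=p_{(2)}-p_{(2)}^2-2\big(p_{(3)}-p_{(2)}^2\big)=s,
$$
and $s\le\operatorname{Var}(\delta_{c_1,c_2})\le1$. Using $A_{ij}^2=A_{ij}$
and $\sum_{i\ne j}A_{ij}=2m$, we obtain (iii):
\begin{equation}\label{var}
\begin{split}
\Big|\sum_{i<j}\ee\xi_{ij}^2-1\Big|
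&=\frac1{2m}\Big|\sum_{i\ne j}(B_{ij}^2-A_{ij}^2)\Big|\\
&\le\frac1{2m}\cdot\frac{\Delta^2}{2m}
\sum_{i,j}\Big(2A_{ij}+\frac{k_ik_j}{2m}\Big)
=\frac{3\Delta^2}{2m}\le\varepsilon_n^2.
\end{split}
\end{equation}

Finally, all row and column sums of $(B_{ij})$ vanish. We may therefore
replace $\delta_{c_i,c_j}$ by $\bar h(c_i,c_j)$ in \eqref{Q}, which gives
$$
Q_n=\delta_nW-\frac1{4m^2}\sum_ik_i^2\big(1-2p_{c_i}+p_{(2)}\big).
$$
Subtracting the mean and using $\sum_ik_i^2\le2m\Delta$, we find
\begin{equation}\label{rem}
|S-W|=\frac1{2m^2\delta_n}\Big|\sum_ik_i^2\big(p_{c_i}-p_{(2)}\big)\Big|
\le\frac{\Delta}{m\delta_n}=\frac{\varepsilon_n}2\le\lambda.
\end{equation}
Lemma \ref{lem2} now gives \eqref{main}. For $\mu_n-Q_n$, apply it to
$-\xi_{ij}$ and $-S$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
We have $\gamma_n=2e\varepsilon_n$, $\eta_n^2=32e\varepsilon_n/\sqrt s$ and
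$s\le1$, so $\varepsilon_n\le\gamma_n\le\eta_n^2\le1/4$. Thus
$(1+x)\sqrt{\varepsilon_n}\le\sqrt{\varepsilon_n}+x\eta_n\to0$, and
Theorem \ref{thm1} applies for all large $n$. As $|\ln\eta_n|\ge\ln2$,
$$
(1+x^2)\sqrt{\varepsilon_n}\le(2+x^3)\eta_n\le x^3\eta_n+3\eta_n|\ln\eta_n|,
$$
which proves the first inequality. The function $u|\ln u|$ increases on
$(0,1/4]$, so
$$
\varepsilon_n|\ln\varepsilon_n|\le\gamma_n|\ln\gamma_n|
\le2\eta_n^2|\ln\eta_n|\le\eta_n|\ln\eta_n|,
$$
which proves the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
We keep the notation of the proof of Theorem \ref{thm1}. By (i), the variables
$\xi_{ij}$, $i<j$, are orthogonal. Hence \eqref{var} and \eqref{rem} give
$\sigma_n/\delta_n=(\ee S^2)^{1/2}=1+O(\varepsilon_n)$. Multiply $\xi_{ij}$,
$W$ and $S$ by $\delta_n/\sigma_n$, which is at most $2$ when $a_0$ is small.
The bounds in \eqref{row}, \eqref{var} and \eqref{rem} become
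$4\varepsilon_n$, $M\varepsilon_n$ and $\varepsilon_n$, respectively. So
Lemma \ref{lem2} still applies with $\lambda=2\sqrt{\varepsilon_n}$, for
either sign.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor2}]
The second assertion is immediate from Theorems \ref{thm1} and \ref{thm2}.
For the first, put $x_0=\varepsilon_n^{-1/4}$. We may assume that
$\varepsilon_n\le1$ and $(1+x_0)\sqrt{\varepsilon_n}\le a_0$, since otherwise
$\varepsilon_n$ exceeds an absolute constant and the claim is trivial. On
$[0,x_0]$ the right side of \eqref{main} is bounded, and therefore
$$
|\pp(\pm S>x)-(1-\Phi(x))|
\le M\sqrt{\varepsilon_n}\,(1+x^2)(1-\Phi(x))\le M\sqrt{\varepsilon_n}.
$$
For $x>x_0$, both $\pp(\pm S>x)$ and $1-\Phi(x)$ are at most
$M(1-\Phi(x_0))\le M\sqrt{\varepsilon_n}$. Since $\Phi$ is continuous, these
bounds give the claim for every real $x$.
\end{proof}

\end{document}
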